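# Optimal Sharpness in the Pooled Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

To reuse a step-size guarantee as a network grows, one needs a norm in which the sharpness of the loss does not grow. Large et al. posed the problem of finding such a norm and proposed the modular norm. We solve the problem for their GPT architecture, with stabilized RMS normalization. At width $d$, depth $L$ and step size $\eta$, the least sharpness on a ball around the random initialization, over *all* norms in which the input and output layers can learn, is of order
$$1+\frac{\min(1/\eta,\sqrt d)}{L}.$$
So a scale-invariant sharpness constant exists exactly when $L\gtrsim\sqrt d$, and at any width it exists for steps longer than $1/L$. The optimum is attained by a new *pooled norm*, which measures the neurons of all blocks together. The modular norm gains nothing from depth. A ball of fixed pooled radius contains every AdamW iterate, on any data and for any number of steps. Finally, we find the sharpness of deeper residual blocks in Adam's geometry, and show that only the two-layer MLP block can be scale-invariant there.

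## 1 Introduction

Most guarantees in smooth optimization rest on the descent inequality, which bounds the loss by its linearization plus a quadratic penalty. Large et al. [1, §2.1] ask for a norm on neural network weights in which this inequality holds, is not vacuous, and has a constant independent of width and depth. Their modular norm handles depth. But an elementwise activation costs a factor of $\sqrt{\text{width}}$, which they set aside on heuristic grounds [1, Appendix C.3].

One might try to repair this by giving each layer a stronger norm, such as its largest row norm. The difficulty is the initialization. A random orthogonal matrix maps some evenly spread vector onto a single neuron, so even an evenly spread update can create large curvature further along the network.

The goal of this paper is to determine what the best norm can achieve. The answer depends on the shape of the network, with a threshold at $L\asymp\sqrt d$. For arbitrarily small steps, our results are as follows. Each entry has matching upper and lower bounds.

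| Activations per MLP | Norm | Sharpness |
|---|---|---|
| one | modular norm | $\sqrt d$ |
| one | best non-vacuous norm | $1+\sqrt d/L$ |
| one | Adam's entrywise norm | $1+\sqrt d/L$ |
| two | Adam's entrywise norm | $\sqrt{\log d}+\sqrt{d/L}$ |
| three or more | Adam's entrywise norm | $\sqrt d$ |

The main upper bound holds at every finite size and on balls of any fixed radius. It therefore covers training in which features change by order one.

### 1.1 Related work

**Metrization.** Yang et al. [2] equip layers with the RMS operator norm, and [1] assembles these norms along the architecture. Xu et al. [3] show that smoothness in this geometry can grow like $\sqrt d$. They obtain width-independent smoothness on bounded sets in stronger norms, including row and column norms, in which orthogonal matrices are not bounded. Wong et al. [4] prove depth-independent smoothness at fixed width. We know of no earlier lower bound that applies to all norms.

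**Asymptotics.** Chizat [5] showed that $L$ residual blocks of hidden width $m$ behave like $mL$ sampled neurons, with an error governed by $d/(mL)$. The idea of counting neurons across depth comes from that work. Chaintron, Chizat and Maass [6, 7] identify the joint limit for a bounded number of gradient steps. In [6] they arrive at the shape $L\asymp\sqrt d$ by balancing conjectured approximation errors. The closest result to our upper bound is [7, Proposition 1]: under subgaussian moment bounds, the gradient of the *limit model* is Lipschitz up to a logarithm. We treat finite transformers, uniformly over a ball, and determine when such uniformity is possible.

**Concentration.** Our threshold reflects the classical fact that $\ell_3^n$ has nearly Euclidean sections of dimension $n^{2/3}$ [8]. The net argument we use, and the splitting of a vector into a flat part and a spike, are standard in that subject.

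## 2 Descent at a Finite Step Size

On $\mathbb R^p$ we use $\langle x,y\rangle=\frac1p\sum_i x_iy_i$ and its RMS norm $\|x\|$. Operator norms, Hilbert–Schmidt norms and adjoints $A^\dagger$ refer to this inner product. We write $\|x\|_q$ for the mean $L^q$ norm, $\|x\|_{\mathrm E}$ for the Euclidean norm and $x\cdot y$ for the ordinary dot product. Products and absolute values of vectors are entrywise.

### 2.1 The network

Take width $d\ge2$, MLP width $m\ge d$ and depth $L$, and put $\tau=1/(2L)$. The usual choice is $m=4d$. At each position, $x_0$ is the average of a token embedding and a position embedding. Then
$$x_j=(1-\tau)x_{j-1}+\tau F_j(N(x_{j-1})),\qquad j=1,\dots,2L.$$
The parts are:

- $N(x)=x/\nu(x)$ at each position, where $\nu(x)=(\varepsilon+\|x\|^2)^{1/2}$ and $\varepsilon>0$ is fixed.
- $F_{2l-1}$ is causal multi-head attention with four $d\times d$ matrices. Its logits are RMS inner products and its output is multiplied by $1/3$.
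- $F_{2l}(y)=V_l\,\phi(U_ly)$, where $U_l\in\mathbb R^{m\times d}$, $V_l\in\mathbb R^{d\times m}$ and $\phi=\sqrt2\,\mathrm{GELU}$.

The output logits are $WN(x_{2L})\in\mathbb R^K$, with $K\ge2$. The loss $\mathcal L$ is cross-entropy, averaged over positions and data. This is the GPT of [1], with $N$ in place of LayerNorm and dimensional factors absorbed into the weights.

The initialization $w_0$ is also theirs. Embeddings are uniform RMS-unit vectors, each matrix or its adjoint is a uniformly random RMS isometry, and all are independent.

For a fixed mass allocation, the modular norm is within constant factors of
$$\|w\|_{\mathsf M}=\text{largest operator norm of a matrix or RMS norm of an embedding}.$$
Adam's geometry is the *box norm* $\|w\|_\square$: the largest absolute entry, after each matrix is multiplied by its input dimension. Embeddings are left unscaled.

Constants $c,C>0$ may depend on $\varepsilon$, $K$, the number of heads and any parameters we indicate. They never depend on $d,m,L,\eta$ or the data. Except in Corollary 1, they do not depend on context length.

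### 2.2 What makes a norm good?

Write $\diamond$ for the pairing of a gradient with a step, and set
$$\operatorname{Rem}(w,w')=\mathcal L(w')-\mathcal L(w)-\nabla\mathcal L(w)\diamond(w'-w).$$

**Definition 1 (Sharpness).** For a norm $\|\cdot\|_\star$, let $\lambda_\star(\eta,R)$ be the supremum of $2\operatorname{Rem}(w,w')/\eta^2$ over all $w,w'$ within distance $R$ of $w_0$ and distance $\eta$ of each other.

Any norm can be made to look smooth by multiplying it by a large number, or by effectively freezing layers. The next definition rules this out.

**Definition 2 (Tightness).** The *gain* of $\|\cdot\|_\star$ on a group of weights is
$$\mathbb E_{w_0}\max\{\nabla\mathcal L(w_0)\diamond\Delta:\ \Delta\text{ supported on the group},\ \|\Delta\|_\star\le1,\ \|\Delta\|_{\mathsf M}\le1\}.$$
The norm is *$\kappa$-tight* if its gains on the embeddings and on $W$ are both at least $\kappa$.

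In words: a unit step lets the input and output layers learn. This is all our lower bound assumes.

### 2.3 Preview of the answer

The optimal sharpness is of order
$$\Lambda(\eta)=1+\frac d{mL}\min\Big(\frac1\eta,\sqrt d\Big).$$
To see where this comes from, note that a neuron contributes its backward signal times the square of its forward perturbation. Aligning the residual stream with that neuron makes each of these three factors as large as $\sqrt d$. The neuron is one of $mL$, so it contributes $d^{3/2}/(mL)$.

Doing this in every block would cancel the factor $1/L$. But the stream moves only $O(1/L)$ per block, while the blocks are independently rotated. It cannot align with all of them. The pooled norm records this fact.

## 3 Constructing the Pooled Norm

### 3.1 Pooling neurons across depth

**Definition 3 (Pooled norm).** For $z=(z_1,\dots,z_L)\in\mathbb R^{mL}$, let
$$\|z\|_Z=\min_{z=f+s}\ \|f\|_3+\frac{\|s\|_{\mathrm E}}{\sqrt d}.$$
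For matrices $A_1,\dots,A_L\in\mathbb R^{m\times d}$, let $\|A\|_{\mathrm{pool}}=\max_{\|u\|\le1}\|(A_lu)_l\|_Z$. The pooled norm of the weights is
$$\|w\|_{\mathsf P}=\max\big(\|w\|_{\mathsf M},\ \|U\|_{\mathrm{pool}},\ \|V^\dagger\|_{\mathrm{pool}}\big).$$

In words: when the *same* vector is fed to every block, the response must be flat, apart from one budget for spikes shared by the whole network.

**Proposition 1 (The initialization is bounded).** We have $\|\cdot\|_{\mathsf M}\le\|\cdot\|_{\mathsf P}\le\|\cdot\|_\square$. For an absolute constant $C_0$ and all $d,m,L$, we have $\|w_0\|_{\mathsf P}\le C_0$ with probability at least $1-e^{-d}$.

### 3.2 Smoothness in the pooled norm

**Theorem 1 (Descent inequality).** For any data, if $\|w\|_{\mathsf P},\|w'\|_{\mathsf P}\le R$ and $\|w'-w\|_{\mathsf P}\le\eta$, then
$$|\operatorname{Rem}(w,w')|\le C_R\,\Lambda(\eta)\,\eta^2.$$
In particular, with probability at least $1-e^{-d}$, both $\lambda_{\mathsf P}(\eta,R)$ and $\lambda_\square(\eta,R)$ are at most $C_R\Lambda(\eta)$ for all $\eta$ and $R$.

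The first statement is deterministic. Next we check that the norm still permits learning. The *one-token problem* is the dataset consisting of one sequence of length one and its label.

**Proposition 2 (The pooled norm is not vacuous).**

(a) On the one-token problem, the box, pooled and modular norms are $c$-tight for all large $d$.

(b) Let $\|w\|_{\mathsf P}\le R$, and let the data contain $n$ tokens. Let $\Gamma_{\mathsf P}$ and $\Gamma_{\mathsf M}$ be the pooled and modular dual norms of the gradient restricted to $U$, or to $V$. Then $\Gamma_{\mathsf P}\ge\Gamma_{\mathsf M}^2/(C_Rn)$. On all other weights the two norms coincide.

### 3.3 No norm does better

**Theorem 2 (Optimality among all norms).** For every $\kappa,\delta>0$ there are $c,d_0>0$ with the following property. Let $m\ge d\ge d_0$, $L\ge1$ and $0<\eta\le1$. On the one-token problem, every $\kappa$-tight norm that does not depend on the draw of $w_0$ satisfies
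$$\lambda_\star(\eta,1)\ge c\,\Lambda(\eta)$$
with probability at least $1-\delta$.

The norm may couple layers, break symmetries, and depend on the data and step size. Together with Theorem 1 and Proposition 2, this answers the question of [1] for this architecture. When $m=4d$, a tight norm with bounded sharpness at step size $\eta$ exists if and only if $L\gtrsim\min(1/\eta,\sqrt d)$.

The modular norm itself misses the factor $1/L$. The next statement is a finite-step, all-depth form of the growth observed in [3].

**Proposition 3 (Sharpness of the modular norm).** On the one-token problem, for all $L$ and $0<\eta\le1$,
$$1+\lambda_{\mathsf M}(\eta,3)\asymp\min(1/\eta,\sqrt m).$$

### 3.4 Deeper blocks

Now give each MLP $B$ activations, using $d\times d$ matrices:
$$h^0=y,\qquad z^k=U^kh^{k-1},\qquad h^k=\phi(z^k),\qquad F(y)=Vh^B.$$
Let $\lambda_B$ be the supremum of $|\Delta\diamond\nabla^2\mathcal L(w)\diamond\Delta|$ over $\|w-w_0\|_\square\le1$ and $\|\Delta\|_\square\le1$.

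**Theorem 3 (Deeper blocks are never scale-invariant).** Fix $B$. On the one-token problem, for all large $d$ and all $L$,
$$\mathbb E\lambda_B\asymp\begin{cases}\sqrt{\log d}+\sqrt{d/L},&B=2,\\ \sqrt d,&B\ge3.\end{cases}$$

The lower bounds pass to every norm whose unit ball contains the unit box.

## 4 Optimization in the Pooled Norm

An optimizer need not compute the pooled norm to benefit from Theorem 1. Consider
$$w_{k+1}=(1-\gamma\eta_k)w_k-\eta_kD_k,\qquad \gamma,\eta_k\ge0,\quad \gamma\eta_k\le1.$$
Define the *rescaled gradient* $g$ of a block matrix $A$ by $\nabla\mathcal L\diamond\Delta A=\tau\operatorname{tr}(g^\dagger\Delta A)$.

**Proposition 4 (Optimizers stay in the ball).**

(a) If $\gamma>0$ and $\|D_k\|_\square\le A$, then $\|w_k\|_{\mathsf P}\le\max(\|w_0\|_{\mathsf P},A/\gamma)$ for all $k$.

(b) Suppose $\sum_k\eta_k\le H$ and $\|D_k\|_{\mathsf M}\le A$. Suppose the components of $D_k$ for $U_l$ and $V_l^\dagger$ have the form $M_lP_l$. Here $(M_l)_l$ is a convex combination of the corresponding rescaled minibatch gradients so far, and $\|P_l\|_{\mathrm{op}}\le A$. Then $\|w_k\|_{\mathsf P}$ and $\|D_k\|_{\mathsf P}$ are at most $C_{A,H}\|w_0\|_{\mathsf P}$.

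Part (a) covers sign descent and AdamW with $\beta_1^2<\beta_2<1$, when matrix learning rates are divided by the input dimension. Adam's update entries are bounded by Cauchy–Schwarz; see [10] for this view of AdamW. Part (b) covers momentum SGD, normed SGD, and Muon [13] with a fixed number of Newton–Schulz iterations, provided their normalizing denominators are bounded below. In each case Theorem 1 applies to every step of training.

Standard convergence proofs now need no smoothness assumption. We illustrate with stochastic Frank–Wolfe [11, 12] on $Q=\{w:\|w-w_0\|_\square\le R\}$. Let $s_k$ minimize $\hat g_k\diamond s$ over $Q$, where $\hat g_k$ is the average gradient of $n$ fresh independent sequences. Set $w_{k+1}=(1-\eta)w_k+\eta s_k$, with $0<\eta\le1$. This is sign descent with decay toward the initialization. Stationarity is measured by $\operatorname{Gap}(w)=\max_{s\in Q}\nabla\mathcal L(w)\diamond(w-s)$.

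**Corollary 1 (One learning rate for all sizes).** Fix $w_0$ with $\|w_0\|_{\mathsf P}\le C_0$. For any data distribution of fixed context length,
$$\frac1T\sum_{k<T}\mathbb E\operatorname{Gap}(w_k)\le C_R\Big(\frac1{\eta T}+\eta+\frac1{\sqrt n}+\frac{\min(1,\eta\sqrt d)}L\Big).$$
Thus $\eta=T^{-1/2}$ gives the rate $T^{-1/2}+n^{-1/2}$ whenever $L\ge\min(\sqrt T,\sqrt d)$.

## 5 Discussion: Limitations and Future Work

**Worst case and typical case.** Theorem 2 limits what a descent inequality on a ball can certify. It does not say that training visits the sharpest points, and it does not cover norms fitted to the random seed. Likewise, Theorem 1 transfers a guarantee, without showing that the loss-minimizing learning rate converges.

**Constants.** Our constants are large, and they deteriorate as $R$ grows or $\varepsilon$ shrinks. We keep the vocabulary and number of heads fixed. Proposition 2(b) weakens for large batches.

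**Other modules and updates.** Gated MLPs and exact orthogonalization of updates are not covered. We also do not know whether the lower bounds of Theorem 3 hold for all non-vacuous norms.

## Appendix A: Signals Along the Residual Stream

### A.1 Deterministic estimates

Fix one sequence; the bounds can then be averaged over data. Let $\|w\|_{\mathsf M},\|w'\|_{\mathsf M}\le R$, and put $\Delta=w'-w$ with $\|\Delta\|_{\mathsf M}\le\eta\le2R$. Constants depend on $R$. Primes denote quantities at $w'$, and the superscript $t$ denotes position.

Let $b_j$ be the gradient of the loss with respect to $x_j$, for the pairing $\sum_t\langle b^t,x^t\rangle$. Put
$$y_l=N(x_{2l-1}),\qquad z_l=U_ly_l,\qquad \zeta_l=z_l'-z_l,\qquad \beta_l=V_l^\dagger b_{2l}.$$
Let $\rho(z,\zeta)=\phi(z+\zeta)-\phi(z)-\phi'(z)\zeta$. Since $\phi'$ and $\phi''$ are bounded,
$$|\rho(z,\zeta)|\le C\min(|\zeta|,\zeta^2).\tag{1}$$

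Give sequences the norm $\max_t\|x^t\|$. The map $N$ has dimension-free bounds on its first two derivatives. So does attention, jointly in its weights and input, on bounded sets. Indeed, it is composed of bounded linear and bilinear maps and of softmax, whose first two derivatives from $\ell_\infty$ to $\ell_1$ are bounded by absolute constants (compare [1, Proposition 7]). The MLP is bounded and Lipschitz on these sets.

For a path $u_1,\dots,u_L$, let $\operatorname{var}(u)=\sum_l\|u_l-u_{l-1}\|$, where $u_0=0$.

**Lemma 1 (Signals vary slowly).** We have $\|x_j^t\|\le C$, $\|x_j'^t-x_j^t\|\le C\eta$, and
$$\operatorname{var}(y^t)\le C,\qquad \operatorname{var}(y'^t-y^t)\le C\eta,\qquad \sum_t\operatorname{var}\big((b_{2l}^t)_l\big)\le C.$$

*Proof.* The maps $G_j(w,x)=F_j(N(x))$ are bounded and jointly Lipschitz. So $x_j$ is bounded, with increments $O(\tau)$. The difference $\delta_j=x_j'-x_j$ satisfies
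$$\|\delta_j-\delta_{j-1}\|\le C\tau(\|\delta_{j-1}\|+\eta).$$
Since $(1+C\tau)^{2L}\le e^C$, it is $O(\eta)$ with increments $O(\tau\eta)$. Similarly,
$$b_{j-1}=(1-\tau)b_j+\tau(\partial_xG_j)^\dagger b_j$$
shows that $b_j$ is bounded with increments $O(\tau)$ in the dual norm $\sum_t\|b^t\|$. Finally, $N(x+\delta)-N(x)=\int_0^1DN(x+s\delta)\delta\,ds$, and $DN$ is bounded and Lipschitz. Hence $y'-y$ has increments $O(\tau\eta)$. ∎

**Lemma 2 (Only the activation matters).**
$$\operatorname{Rem}(w,w')=\tau\sum_{l,t}\langle\beta_l^t,\rho(z_l^t,\zeta_l^t)\rangle+O(\eta^2).$$

*Proof.* Let $e_j$ be the first-order Taylor remainder of $G_j$ between $(w,x_{j-1})$ and $(w',x_{j-1}')$. With pairings summed over positions,
$$\langle b_j,\delta_j\rangle=\langle b_{j-1},\delta_{j-1}\rangle+\tau\langle b_j,\partial_wG_j\,\Delta\rangle+\tau\langle b_j,e_j\rangle.$$
The output layer and loss are smooth, so
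$$\mathcal L(w')-\mathcal L(w)=\langle b_{2L},\delta_{2L}\rangle+\nabla_W\mathcal L\diamond\Delta W+O(\eta^2).$$
Telescoping gives $\operatorname{Rem}=\tau\sum_j\langle b_j,e_j\rangle+O(\eta^2)$. For attention, $e_j=O(\eta^2)$. For an MLP,
$$V'\phi(z')-V\phi(z)=V\rho(z,\zeta)+V(\phi'(z)\zeta)+\Delta V\phi(z)+O(\eta^2),$$
and $\zeta$ differs from its linearization by $O(\eta^2)$ in RMS norm. So $e_{2l}=V_l\rho(z_l,\zeta_l)+O(\eta^2)$. ∎

The norm $Z$ is *solid*: $|z|\le|\tilde z|$ implies $\|z\|_Z\le\|\tilde z\|_Z$. To see this, multiply both parts of a decomposition of $\tilde z$ by the entrywise ratio.

**Lemma 3 (Pooling along a path).** $\|(A_lu_l)_l\|_Z\le\|A\|_{\mathrm{pool}}\operatorname{var}(u)$.

*Proof.* Write $A_lu_l=\sum_k\mathbf 1_{l\ge k}A_l(u_k-u_{k-1})$. By solidity, the $k$th term has norm at most $\|A\|_{\mathrm{pool}}\|u_k-u_{k-1}\|$. ∎

**Lemma 4 (Gradients are pooled).** Let $g_l$ be the rescaled gradients of $U_l$, or of $V_l^\dagger$. Then $\|g_l\|_{\mathrm{op}}\le C$. If $\|P_l\|_{\mathrm{op}}\le1$, then $\|(g_lP_l)_l\|_{\mathrm{pool}}\le C\|w\|_{\mathsf P}$.

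*Proof.* In the two cases,
$$g_lu=\sum_t\phi'(z_l^t)\beta_l^t\,\langle y_l^t,u\rangle,\qquad g_lu=\sum_t\phi(z_l^t)\,\langle b_{2l}^t,u\rangle.$$
This gives the operator bound. For $\|u\|\le1$, the vector $(g_lP_lu)_l$ is dominated entrywise by $C\sum_t|\beta^t|$ in the first case, and by $C\sum_t|z^t|\max_l\|b_{2l}^t\|$ in the second. Apply solidity and Lemmas 1 and 3. ∎

### A.2 Estimates at initialization

Here we consider the one-token problem with $d\ge K$. Write $X=O_2(a)$ if $\mathbb E\|X\|^2\le Ca^2$. An event holds *typically* if its probability tends to one as $d\to\infty$, uniformly in $m,L,\eta$ and the block index.

If $\xi\in\mathbb R^p$ is rotation invariant with $\|\xi\|\le A$, then for fixed $a$,
$$\mathbb E\langle a,\xi\rangle^2\le\|a\|^2A^2/p,\qquad \mathbb E\|\xi\|_4^4\le3A^4.\tag{2}$$
Each $F_j$ ends with a matrix $O_j$ whose law is invariant under left rotations. Note also that $(1-\tau)^{2L}\ge1/4$.

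**Lemma 5 (The skip connection preserves alignment).** Suppose $\xi_j=(1-\tau)\xi_{j-1}+\tau O_jg_j$ for $i<j\le k$, where $\|g_j\|\le A$. If $\mathbb E\|a\|^2\le C$ and each $O_j$ is independent of $(a,g_j)$, then
$$\langle a,\xi_k\rangle=(1-\tau)^{k-i}\langle a,\xi_i\rangle+O_2(A/\sqrt d).$$

*Proof.* By (2), each $\langle a,O_jg_j\rangle$ is $O_2(A/\sqrt d)$. Their coefficients sum to at most one. ∎

Let $r$ be the Euclidean gradient of cross-entropy at the output logits, and $r_0\ne0$ its value at zero logits. Define $\omega$ by $r_0\cdot Wx=\langle\omega,x\rangle$. It is uniform on a sphere of constant radius. We record three consequences.

**(F1)** $r=r_0+O_2(d^{-1/2})$. This follows from (2), since $W$ is independent of $x_{2L}$.

**(F2)** Typically $\|x_j\|\ge c$. Apply Lemma 5 with $a=x_0$, and use $\|x_0\|^2=\frac12+O_2(d^{-1/2})$.

**(F3)** If $\|\xi\|\le C$ and $\xi$ depends only on $W$ and the weights through $F_j$, then
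$$\langle b_j,\xi\rangle=(1-\tau)^{2L-j}\langle\omega,\xi\rangle/\nu(x_{2L})+O_2(d^{-1/2}).$$
To see this, propagate $\xi$ as a tangent vector from $x_j$ to $x_{2L}$. Then $\langle b_j,\xi\rangle=r\cdot W\,DN(x_{2L})\xi_{2L}$, where
$$DN(x)\xi=\xi/\nu-x\langle x,\xi\rangle/\nu^3.\tag{3}$$
Now use (F1), Lemma 5 with $a=\omega$, and $\langle\omega,x_{2L}\rangle=O_2(d^{-1/2})$.

Finally, rotating the basis of the residual stream preserves the law of $w_0$. So every $x_j$ and $b_j$ is rotation invariant.

## Appendix B: Proofs

### Proposition 1: The initialization is bounded

Suppose $A\in\mathbb R^{q\times p}$ has entries at most $1/p$ in absolute value. Then $\|Au\|_\infty\le\|u\|$. The same holds for $A^\dagger=(p/q)A^\top$. Since $\|z\|_Z\le\|z\|_\infty$, the norm comparisons follow.

We use the following concentration inequality, which comes from tensorizing the spherical log-Sobolev inequality [9, Chapter 5]. If $z_1,\dots,z_L$ are independent uniform RMS-unit vectors in $\mathbb R^m$, $m\ge2$, and $F$ is 1-Lipschitz for $\|\cdot\|_{\mathrm E}$, then
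$$\Pr(F\ge\mathbb EF+s)\le e^{-cs^2}\tag{4}$$
with $c$ absolute.

For fixed unit $u$, the vectors $U_lu$ have this law. The norm $Z$ is $d^{-1/2}$-Lipschitz, and $\mathbb E\|z\|_Z\le\mathbb E\|z\|_4\le2$. Hence
$$\Pr\big(\|(U_lu)_l\|_Z\ge2+s\big)\le e^{-cds^2}.$$
The unit sphere has a $\frac12$-net of size at most $5^d$, and $\|U\|_{\mathrm{pool}}$ is at most twice the maximum over the net. Take $s$ to be a large constant and use a union bound. The same argument applies to $V^\dagger$, and $\|w_0\|_{\mathsf M}=1$. ∎

### Theorem 1: Descent inequality

Since $\eta^2\Lambda(\eta)$ is increasing, we may assume $\eta\le2R$. We have $\zeta_l=U_l'(y_l'-y_l)+\Delta U_l\,y_l$. So Lemmas 1 and 3 give
$$\|\zeta^t\|_Z\le C\eta,\qquad\sum_t\|\beta^t\|_Z\le C.$$
Fix $t$ with $\beta^t\ne0$, and put $M=|\beta^t|/\|\beta^t\|_Z+|\zeta^t|/\eta$. Then $M=f+s$ with $\|f\|_3\le C$ and $\|s\|_{\mathrm E}\le C\sqrt d$.

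Let $\Psi(a)=\min(\eta a^2,\eta^2a^3)$. By (1), entrywise,
$$|\beta^t\rho(z^t,\zeta^t)|\le C\|\beta^t\|_Z\,\Psi(M).$$
Since $\Psi$ is increasing and $M\le2\max(|f|,|s|)$,
$$\Psi(M)\le8\eta^2|f|^3+8s^2\min(\eta,\eta^2|s|).$$
Every entry of $|s|$ is at most $C\sqrt d$, and the average of $s^2$ is at most $Cd/(mL)$. So the average of $\Psi(M)$ over all $mL$ neurons is at most $C\eta^2\Lambda(\eta)$. Sum over $t$ and apply Lemma 2. The second statement follows from Proposition 1. ∎

### Proposition 2: The pooled norm is not vacuous

(a) The box has the smallest unit ball, so it suffices to treat it. Its two gains are $\mathbb E\|b_0\|_1$ and $\mathbb E[\sum_k|r_k|\,\|N(x_{2L})\|_1]$. By (F3) with $\xi=\omega$, typically $\|b_0\|\ge c$. By (F1) and (F2), typically $\|r\|,\|N(x_{2L})\|\ge c$. A rotation invariant vector typically has $\|\xi\|_1\ge\frac12\|\xi\|$, which proves the claim.

(b) By Lemma 4, averaged over data, the step $(g_l)_l$ has pooled norm at most $C_R$. Thus $\Gamma_{\mathsf P}\ge C_R^{-1}\tau\sum_l\|g_l\|_{\mathrm{HS}}^2$. Each $g_l$ has rank at most $n$, so $\Gamma_{\mathsf M}\le\tau\sqrt n\sum_l\|g_l\|_{\mathrm{HS}}$. Apply Cauchy–Schwarz. ∎

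### Theorem 2: Optimality among all norms

Constants may depend on $\kappa$ and $\delta$, but not otherwise on the norm. Let $\Omega(\eta)=\frac12\eta^2\lambda_\star(\eta,1)$. This is nondecreasing, so we may assume $\eta\le1/2$. Call a step *allowed* if both its $\star$ norm and its modular norm are at most one.

**Step 1: Allowed steps can aim in a random direction.** Define
$$\sigma_{\mathrm{in}}(\theta)=\max\langle\theta,\Delta x_0\rangle,\qquad\sigma_{\mathrm{out}}(\theta)=\max r_0\cdot Y\theta,$$
over allowed embedding steps $\Delta$ and allowed output steps $Y$. Both are $C$-Lipschitz seminorms.

The embedding gain is $\mathbb E\sigma_{\mathrm{in}}(b_0)$. By (F1), the output gain is $\mathbb E\sigma_{\mathrm{out}}(N(x_{2L}))+O(d^{-1/2})$. Both arguments are bounded and rotation invariant. So, for large $d$, both seminorms have mean at least $c$ on the unit sphere. By (4), they are typically at least $c/2$ at a uniform unit vector.

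Consider the first neuron of the last MLP. Define $u,v\in\mathbb R^d$ by
$$(U_Ly)_1=\sqrt d\,\langle u,y\rangle,\qquad(V_L^\dagger b)_1=\sqrt d\,\langle v,b\rangle.$$
Both are rotation invariant. Their squared norms equal one if $m=d$. Otherwise they have law $\frac md\operatorname{Beta}(\frac d2,\frac{m-d}2)$, with mean one and variance at most $2/d$. Thus typically
$$\|u\|,\|v\|\le2,\qquad\sigma_{\mathrm{in}}(u),\ \sigma_{\mathrm{out}}(v)\ge c.$$
Choose measurable maximizers $\Delta=\Delta(u)$ and $Y=Y(v)$. For a small constant $s\le1/2$, consider the steps
$$w^\pm=w_0\pm sY\ \longrightarrow\ w^\pm+\eta\Delta.$$
All these points lie within $\star$ distance one of $w_0$ and have modular norm at most two. Their hidden activations do not depend on the sign.

**Step 2: The forward perturbation is large.** Apply Lemma 5 to $\delta_j=x_j'-x_j$ with $a=u$:
$$\langle u,\delta_{2L-1}\rangle=(1-\tau)^{2L-1}\eta\,\sigma_{\mathrm{in}}(u)+O_2(\eta/\sqrt d).$$
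With $x=x_{2L-1}$, we have $y_L'-y_L=\delta_{2L-1}/\nu(x')+\alpha x$ for a scalar $|\alpha|\le C\eta$. Also $\langle u,x\rangle=O_2(d^{-1/2})$, by independence. So typically
$$c\eta\sqrt d\le(\zeta_L)_1\le C\eta\sqrt d.\tag{5}$$

**Step 3: The backward signal is large, with either sign.** Permuting the neurons of the last MLP preserves both the law of $w_0$ and the value of $x_{2L}$. So $V_L^\dagger x_{2L}$ has exchangeable coordinates and bounded norm, which gives $\langle v,x_{2L}\rangle=O_2(d^{-1/2})$. By independence, $Wv=O_2(d^{-1/2})$.

At $w^\pm$ the logit gradient is $r^\pm=r_0+O(s)+O_2(d^{-1/2})$. By (3),
$$\nu(x_{2L})\,\langle v,b_{2L}^\pm\rangle=\pm s\,\sigma_{\mathrm{out}}(v)+O(s^2)+o(1),$$
where the last term tends to zero in probability. Fix $s$ small enough that the first term dominates the second. Then typically
$$\pm(\beta_L^\pm)_1\ge c\sqrt d.\tag{6}$$

**Step 4: The activation bends.** Uniformly for bounded $z$,
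$$\lim_{\zeta\downarrow0}\frac{\rho(z,\zeta)}{\zeta^2}=\frac{\phi''(z)}2,\qquad\lim_{\zeta\to\infty}\frac{\rho(z,\zeta)}\zeta=\sqrt2-\phi'(z).$$
Both limits are nonzero analytic functions of $z$, so their zeros are isolated.

The preactivation $(z_L)_1$ is $\|y_L\|$ times an independent coordinate of a uniform unit vector. That coordinate has variance one and uniformly bounded density. By (F2), with probability at least $1-\delta/3$, the preactivation lies in a fixed compact set avoiding all the zeros. On this set, $|\rho|\ge c\zeta^2$ for small $\zeta>0$, and $|\rho|\ge c\zeta$ for large $\zeta$.

Combine this with (5) and (6). There are constants $0<A_0<A_1$ such that, if $\eta\sqrt d\notin(A_0,A_1)$, one choice of sign makes this neuron's term in Lemma 2 at least
$$c\,\frac\tau m\sqrt d\,\min(\eta\sqrt d,\eta^2d)\ge c\,\eta^2(\Lambda(\eta)-1).$$

**Step 5: The other neurons do not cancel it.** For $l<L$, the matrix $U_l$ is independent of $y_l'-y_l$. So (2) gives $\mathbb E\|\zeta_l\|_4^2\le C\eta^2$. For $l=L$, condition on $u$ and all earlier weights. The remaining coordinates of $\zeta_L$ are rotation invariant in $\mathbb R^{m-1}$, so they obey the same bound.

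By (1) and Cauchy–Schwarz, $|\langle\beta,\rho(z,\zeta)\rangle|\le C\|\beta\|\|\zeta\|_4^2$. Also $\|\beta_l^\pm\|\le C$. Markov's inequality now bounds the total contribution of the other neurons by $C\eta^2$, for both signs, with probability at least $1-\delta/3$. Therefore
$$\Omega(\eta)\ge c\eta^2(\Lambda(\eta)-1)-C\eta^2.\tag{7}$$
If $A_0<\eta\sqrt d<A_1$, run the argument at the smaller step $A_0/\sqrt d$. This gives (7) with different constants.

**Step 6: The constant term.** By Step 1 and (F2), typically some allowed output step changes the logits by a vector $q$ with $r_0\cdot q\ge c$. The second derivative of cross-entropy along $q$ is the variance of $q$ under the predicted distribution. The logits are bounded, so every class has probability at least $c$. Since the entries of $r_0$ sum to zero, this variance is at least $c(r_0\cdot q)^2$. Thus $\Omega(\eta)\ge c\eta^2$.

A suitable convex combination of this bound and (7) gives $\Omega(\eta)\ge c\eta^2\Lambda(\eta)$. For large $d$, the finitely many typical events used above fail with total probability at most $\delta/3$. ∎

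### Proposition 3: Sharpness of the modular norm

The upper bound follows from Lemma 2, (1) and $\|\zeta_l\|_\infty\le C\eta\sqrt m$.

For the lower bound, take orthogonal unit vectors $a,\theta$. Set all embeddings to $a$ and all attention weights to zero. With $e_1$ the first coordinate vector, set
$$U_l=V_l^\dagger=\sqrt m\,e_1\langle\theta,\cdot\rangle,\qquad W=r_0\langle\theta,\cdot\rangle.$$
Then every $z_l$ and every logit is zero. Since $\phi'(0)>0$, the backward recursion gives $b_j=c_j\theta$ with $c_j\ge c$. So $\beta_l=c_{2l}\sqrt m\,e_1$.

Now add $\eta\theta$ to the embeddings. Both points are within modular distance three of $w_0$. Since $\phi\ge0$ on $[0,\infty)$, induction gives $\langle\theta,x_j'\rangle\ge(1-\tau)^j\eta$. Hence $(\zeta_l)_1\ge c\eta\sqrt m$ in every block. For $\zeta\ge0$ we have $\rho(0,\zeta)\ge c\min(\zeta,\zeta^2)$. So Lemma 2 gives
$$\operatorname{Rem}\ge c\min(\eta,\eta^2\sqrt m)-C\eta^2.$$
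Since $\lambda_{\mathsf M}\ge0$, the claim follows. ∎

### Theorem 3: Deeper blocks are never scale-invariant

Dots denote derivatives along $\Delta$. In block $l$, let $\zeta^k=\dot z^k$, and let $\tau\beta^k$ be the gradient with respect to $h^k$. These vectors have bounded RMS norm. Lemma 1 and Appendix A.2 apply unchanged. The telescoping in Lemma 2, applied to each activation with $\eta\to0$, gives
$$\Delta\diamond\nabla^2\mathcal L\diamond\Delta=\tau\sum_{l,k}\langle\beta_l^k,\phi''(z_l^k)(\zeta_l^k)^2\rangle+O(1).\tag{8}$$

**Upper bounds.** Each inner product is at most $C\min(\|\beta_l^k\|_\infty,\|\zeta_l^k\|_\infty)\le C\sqrt d$ in absolute value. This settles $B\ge3$.

For $B=2$, replace $Z$ by the solid norm $L^{-1}\sum_l\|z_l\|_\infty$. It is $L^{-1/2}$-Lipschitz for $\|\cdot\|_{\mathrm E}$, and has mean at most $C\sqrt{\log d}$ on independent uniform unit vectors. By the net argument of Proposition 1, the associated pooled norms of $U^1$ and $V^\dagger$ have expectation at most $C(\sqrt{\log d}+\sqrt{d/L})$. A unit box perturbation adds at most one. Now apply Lemmas 1 and 3 to $\zeta_l^1=U_l^1\dot y_l+\Delta U_l^1y_l$ and $\beta_l^2=V_l^\dagger b_{2l}$.

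**A forward spike in every block.** Put $k=\max(2,B-1)$. In each block we pick a neuron $i$ of layer $k$, either fixed or depending only on $(W,V_l)$. The base points below have the same hidden activations as $w_0$. They alter only $W$, or alter each $V_l$ as a function of $W$ and the weights through block $l$.

By (F2) and induction, each $z^j$ is uniform on a sphere whose radius typically lies in $[c,C]$. In particular, typically $\|h^j\|_1\ge c$ and $\|\phi'(z^j)\|_1\ge c$.

Define $u$ by $(U^kh)_i=\sqrt d\,\langle u,h\rangle$. Let $I$ be the indicator of $\phi''(z_i^k)>0$, and take the box direction
$$\Delta U^{k-1}=I\,\operatorname{sign}\big(u\phi'(z^{k-1})\big)\,\langle\operatorname{sign}h^{k-2},\cdot\rangle.$$
Then
$$\zeta_i^k=\sqrt d\,\langle u,\phi'(z^{k-1})U^{k-1}\dot h^{k-2}\rangle+I\sqrt d\,\|u\phi'(z^{k-1})\|_1\|h^{k-2}\|_1.$$
By independence of $u$, the first term has bounded fourth moment, and the second is typically at least $cI\sqrt d$.

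For $j\ne k$, the matrix $U^j$ is independent of $\dot h^{j-1}$, and $\Delta U^jh^{j-1}$ has bounded entries. For $j=k$, the vector $\dot h^{k-1}$ depends on $U^k$ only through row $i$. So Step 5 of Theorem 2 bounds the expected contribution of all other neurons by $C$. It also covers neuron $i$ when $I=0$. Writing $\bar\beta_l=(\beta_l^k)_i$, we obtain from (8)
$$\mathbb E\lambda_B\ge\tau\sum_l\mathbb E[\gamma_l\bar\beta_l]-C,\qquad\gamma_l=I\phi''(z_i^k)(\zeta_i^k)^2/d.\tag{9}$$
Here $0\le\gamma_l\le C$. Also $\Pr(\gamma_l\ge c)\ge c$, because $\phi''\ge c$ on $[-1,1]$. It remains to make $\bar\beta_l$ large.

**Case $B=2$: the logarithm.** Stay at $w_0$, and let $i$ maximize $(V_l^\dagger\omega)_i$. Apply (F3) with $\xi=\sqrt d\,V_le_i$. This gives
$$\bar\beta_l=c_l\max_i(V_l^\dagger\omega)_i+O_2(1),\qquad c\le c_l\le C.$$
The maximum is typically at least $c\sqrt{\log d}$, and its negative part is $O_2(1)$. So (9) gives $\mathbb E\lambda_2\ge c\sqrt{\log d}-C$.

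**Case $B=2$: the square root.** Take $i=1$, and put $v_l=\sqrt d\,V_le_1$, $S=\sum_lv_l$ and $a=\operatorname{sign}S$. Add $r_0\langle a,\cdot\rangle$ to $W$.

The conclusion of Lemma 5 still holds for this $a$, for both the forward pass and the tangent started from $v_l$. Indeed, given $v_1,\dots,v_L$ and $g$, the vector $V_jg$ is $g_1v_j/\sqrt d$ plus a vector that is rotation invariant in $v_j^\perp$. The relevant vectors $g$ have exchangeable coordinates, so $g_1=O_2(1)$.

Now repeat the proof of (F3) with $\xi=v_l$. The original $W$ is independent of the tangent, so it contributes $O_2(d^{-1/2})$. The number $r\cdot r_0$ is one minus the predicted probability of the label, so it is at least $c$. Hence
$$\bar\beta_l=c_l\sqrt d\,\langle a,v_l\rangle+O_2(1),\qquad c\le c_l\le C.$$
Given $S$, the component of $v_l$ in $S^\perp$ is rotation invariant there. Also
$$\|S\|^2=L\big(1+O_2(d^{-1/2})\big),\qquad\langle v_l,S\rangle=1+O_2(\sqrt{L/d}).$$
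The event $E=\{L/2\le\|S\|^2\le2L\}$ fails with probability $O(1/d)$. It follows that
$$\langle a,v_l\rangle=\mathbf 1_E\|S\|_1/\|S\|^2+O_2(d^{-1/2}).$$
The first term is nonnegative and typically at least $c/\sqrt L$. So (9) gives $\mathbb E\lambda_2\ge c\sqrt{d/L}-C$. For large $d$, the two cases combine to the stated bound.

**Case $B\ge3$.** Take $i=1$, $v=\sqrt d\,U^Be_1$ and $g=v\phi'(z^B)$. The pair $(v,z^B)$ is a uniform rotation of $(\sqrt d\,e_1,h^{B-1})$, whose inner product is $O_2(d^{-1/2})$. So its empirical coordinate law approaches that of two independent centered Gaussians. In particular, $\langle g,h^B\rangle$ and $\langle\operatorname{sign}g,h^B\rangle$ tend to zero in probability, and typically $\|g\|_1\ge c$. Put
$$\alpha=\frac{\langle\operatorname{sign}g,h^B\rangle}{\|h^B\|_1},\qquad q=\frac{\operatorname{sign}g-\alpha\operatorname{sign}h^B}{1+|\alpha|}.$$
Then $\|q\|_\infty\le1$ and $\langle q,h^B\rangle=0$, and typically $\langle q,g\rangle\ge c$.

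With $a=\operatorname{sign}\omega$ and a small constant $s$, add $s\,a\langle q,\cdot\rangle$ to $V_l$ in every block. The forward pass is unchanged, and
$$\bar\beta_l/\sqrt d=\langle V_lg,b_{2l}\rangle+s\langle q,g\rangle\langle a,b_{2l}\rangle,$$
where $V_l$ is the original matrix.

The vector $b_{2l}$ depends on $V_l$ only through $V_lh^B$. Given that vector and the other weights, $V_l$ is a uniform isometry between the orthogonal complements. Since $g$ is asymptotically orthogonal to $h^B$, the first term tends to zero in probability.

Each block Jacobian has changed by $O(s\tau)$, so $b_{2l}$ has changed by $O(s)$. By (F3), typically $\langle a,b_{2l}\rangle\ge c$ once $s$ is small. Thus typically $\bar\beta_l\ge c\sqrt d$, while always $|\bar\beta_l|\le C\sqrt d$. Now (9) gives $\mathbb E\lambda_B\ge c\sqrt d$ for large $d$. ∎

### Proposition 4: Optimizers stay in the ball

For (a), Proposition 1 gives $\|w_{k+1}\|_{\mathsf P}\le(1-\gamma\eta_k)\|w_k\|_{\mathsf P}+\eta_kA$, and the claim follows by induction.

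For (b), first note that $\|w_k\|_{\mathsf M}\le1+AH$. The constant in Lemma 4 depends only on this modular radius. With $p_k=\max_{j\le k}\|w_j\|_{\mathsf P}\ge1$, that lemma gives $\|D_k\|_{\mathsf P}\le Cp_k$. Hence $p_{k+1}\le(1+C\eta_k)p_k$, and so $p_k\le e^{CH}p_0$. ∎

### Corollary 1: One learning rate for all sizes

The iterates stay in $Q$, and each step has pooled norm at most $2R\eta$. Theorem 1 and the choice of $s_k$ give
$$\mathcal L(w_{k+1})\le\mathcal L(w_k)-\eta\operatorname{Gap}(w_k)+2R\eta\|\hat g_k-\nabla\mathcal L(w_k)\|_\square^*+C\eta^2\Lambda(\eta).$$
To bound the noise, define a Hilbert norm by
$$\|\Delta\|_H^2=\sum_{\text{embeddings}}\|\Delta e\|^2+\|\Delta W\|_{\mathrm{HS}}^2+\tau\sum_{\text{block matrices}}\|\Delta A\|_{\mathrm{HS}}^2.$$
A matrix in the unit box has Hilbert–Schmidt norm at most one. So $\|\cdot\|_H\le C\|\cdot\|_\square$, and dually $\|\cdot\|_\square^*\le C\|\cdot\|_H^*$.

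For a single sequence, each rescaled block gradient has bounded operator norm and rank at most the context length. The embedding and output gradients are bounded as well. So the full gradient has bounded dual $H$-norm. By independence of the samples,
$$\mathbb E\|\hat g_k-\nabla\mathcal L(w_k)\|_\square^*\le C/\sqrt n.$$
Sum over $k$, use $\mathcal L\ge0$ and $\mathcal L(w_0)\le C$, and divide by $\eta T$. ∎
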